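# The Side Conditions of the Sequential Pshenichnyi-Rockafellar Lemma and Convex Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

The sequential Pshenichnyi-Rockafellar Lemma certifies a minimizer by subgradients and normals at nearby points, subject to two side conditions. In every Banach space, we characterize the closed convex sets for which the certificate remains sufficient, for all proper lower semi-continuous convex objectives, when one or both side conditions are deleted, or when both are replaced by a bound on the product of multiplier norm and residual. In $\mathbb R^m$, both can be deleted exactly when the set has no face of dimension $j$ with $1\le j\le m-2$, and a bounded product always suffices. For convex semidefinite programs of order $n\ge2$ with real-valued objective, we obtain a weaker growth condition whose exponent $1-2^{1-n}$ is best possible for that class.

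## 1. Introduction

The sequential Pshenichnyi-Rockafellar Lemma of Jeyakumar and Wu [7, Corollary 3.5] concerns a proper lower semi-continuous convex function $f$ and a closed convex subset $C$ of a reflexive Banach space. It says that $a\in C\cap\operatorname{dom}f$ minimizes $f$ over $C$ if and only if there are sequences with

$$u_k\in\partial f(x_k),\quad v_k\in N_C(y_k),\quad x_k\to a,\quad y_k\to a,\quad u_k+v_k\to_*0 \tag{1}$$

that also satisfy the *side conditions*

$$(S_f)\quad f(x_k)-u_k(x_k-a)\to f(a),\qquad\qquad (S_C)\quad v_k(y_k-a)\to0 .$$

Condition (1) is what a stopping test based on primal and dual residuals detects, and by itself it can mislead. For instance, on $\mathbb R^3$ let $f(x)=x_1$ if $x_1,x_2\ge0$ and $x_1x_2\ge x_3^2$, and $f(x)=+\infty$ otherwise. Let $C$ be the first coordinate axis. Then (1) holds at $a=y_k=(1,0,0)$, with nearby points $(1,k^{-2},k^{-1})$ and $u_k=-v_k=(0,-k^2,2k)$. Yet $f(0)<f(a)$. We shall see that this cannot happen in dimensions one and two, where all the examples of [7] lie.

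We ask how much of the side conditions is needed for a given set $C$. The answers hold in every Banach space. Here "sufficient" means sufficient for optimality for all $f$ and all $a$.

- Condition (1) alone is sufficient if and only if, at each non-extreme point of $C$, the cone of feasible directions contains a closed hyperplane. Retaining $(S_C)$ does not enlarge this class of sets (Theorem 3.4).
- Conditions (1) and $(S_f)$ are sufficient if and only if $C$ is locally nonconical (Theorem 3.7).
- Condition (1) with $\sup_k\|v_k\|\,\|x_k-y_k\|<\infty$ is sufficient if and only if $C$ has compact normals, as defined in Section 2, at each non-extreme point (Theorem 3.8). This always holds in finite dimensions, and it fails for a line in every infinite dimensional space.

As an application, we study approximate Karush-Kuhn-Tucker (AKKT) sequences for convex semidefinite programs of order $n\ge2$, with multipliers $Z_k$ and constraint residuals $E_k$. Their limit is optimal if $\|Z_k\|\|E_k\|$ is bounded. If the objective is real-valued, it is enough that $\|Z_k\|^{1-2^{1-n}}\|E_k\|\to0$. Examples show that both growth conditions are sharp for their classes of problems.

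Side conditions of this form go back to Thibault [11]. Variants in which the product $\|v_k\|\|x_k-y_k\|$ tends to zero appear in work of Penot [9] and of Jules and Lassonde [8]. In nonlinear programming, AKKT conditions are known to be sufficient for convex problems once a complementarity condition is added [4, 6]. For AKKT conditions in semidefinite programming see [2, 3]. These results impose a condition under which the error term vanishes directly. To our knowledge, the characterizations and sharp growth conditions above are new. Locally nonconical sets are studied in [1] in connection with open linear maps. Lemma 3.1 is in the spirit of the continuity theorem of Gale, Klee and Rockafellar [5]. Theorem 4.3 uses Sturm's error bound [10], and Example 4.4 is built on his example.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with dual $X'$, and $B_X$, $B_{X'}$ are the closed unit balls. Convergence is in norm, except that $\to_*$ denotes weak\* convergence. The set of proper lower semi-continuous convex functions on $X$ is $\Gamma(X)$. For $g\in\Gamma(X)$, $p\in\operatorname{dom}g$ and $\varepsilon\ge0$,

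$$\partial_\varepsilon g(p)=\{v\in X' \mid g(x)\ge g(p)+v(x-p)-\varepsilon,\ \forall x\in X\}.$$

For a closed convex set $C$ with indicator function $\delta_C$, we put $N_C^\varepsilon=\partial_\varepsilon\delta_C$. If $\varepsilon>0$, then [12, Theorem 2.4.11]

$$\sup\{v(d)\mid v\in\partial_\varepsilon g(p)\}=\inf_{t>0}\frac{g(p+td)-g(p)+\varepsilon}{t},\qquad d\in X. \tag{2}$$

Let $f,g\in\Gamma(X)$ and $a\in\operatorname{dom}f\cap\operatorname{dom}g$. A **stationary sequence** for $(f,g)$ at $a$ is a sequence $(x_k,y_k,u_k,v_k)$ that satisfies (1) with $\partial g$ in place of $N_C$. The side condition $(S_g)$ is $g(y_k)-v_k(y_k-a)\to g(a)$. We write $(f,C)$ for $(f,\delta_C)$, and we always put

$$z_k=x_k-y_k,\qquad w_k=u_k+v_k .$$

Adding the two subgradient inequalities gives, for all $\xi,\eta\in X$,

$$f(\xi)+g(\eta)\ge f(x_k)+g(y_k)+w_k(\xi-x_k)+v_k(\eta-\xi+z_k). \tag{3}$$

By the uniform boundedness principle, $w_k(\xi_k-x_k)\to0$ whenever $\{\xi_k\}$ converges.

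A convex set $K$ is **flat** at $p\in K$ if the cone $\bigcup_{t>0}t(K-p)$ contains $\ker\phi$ for some $\phi\in X'$. This cone is the same at all points of an open segment in $K$. In $\mathbb R^m$, flatness at $p$ means that the smallest face containing $p$ has dimension at least $m-1$.

A closed convex set $C$ has **compact normals** at $p\in C$ if every sequence of unit vectors $\nu_k\in N_C^{\varepsilon_k}(p)$ with $\varepsilon_k\to0$ has a norm convergent subsequence.

The space $S_n$ of symmetric $n\times n$ matrices carries the trace inner product, and $S$ is its positive semidefinite cone.

**Proposition 2.1** (Brøndsted-Rockafellar Theorem; see [11], [7, Proposition 2.1]). *Let $g\in\Gamma(X)$, $\varepsilon>0$ and $\bar v\in\partial_\varepsilon g(a)$. Then there are $y\in X$ and $v\in\partial g(y)$ with*
$$\|y-a\|\le\sqrt\varepsilon,\qquad \|v-\bar v\|\le\sqrt\varepsilon,\qquad |g(y)-v(y-a)-g(a)|\le2\varepsilon .$$

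**Proposition 2.2** (Sturm's error bound [10], in homogeneous form). *Let $L$ be a linear subspace of $S_n$ and let $\gamma=2^{1-n}$. Then there is $c>0$ such that*
$$\operatorname{dist}(Z,L\cap S)\le c\,\|Z\|^{1-\gamma}\operatorname{dist}(Z,L)^\gamma,\qquad\forall Z\in S. \tag{4}$$

## 3. Relaxations of the Side Conditions

We first delete both side conditions, then only one, and finally replace them by a growth condition.

**Lemma 3.1.** *Let $f,g\in\Gamma(X)$ and $a,b\in\operatorname{dom}f\cap\operatorname{dom}g$. Suppose that $(f,g)$ has a stationary sequence at $a$ and that $\operatorname{dom}g$ is flat at $p=(a+b)/2$. Then $(f+g)(a)\le(f+g)(b)$.*

**Proof.** Let $H=\ker\phi$ be as in the definition of flatness. The function $h\mapsto g(p+h)$ belongs to $\Gamma(H)$ and has an absorbing domain. By Baire's theorem it is continuous at $0$.

After passing to a subsequence, either all the numbers $\phi(z_k)$ vanish, or they are all nonzero and of one sign. Put $\theta_k=0$ in the first case and $\theta_k=\phi(z_k)/\phi(z_1)$ in the second. Then $0\le\theta_k\to0$. For large $k$, define

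$$h_k=\frac{\theta_kz_1-z_k}{1-\theta_k}\in H,\qquad \xi_k=(1-\theta_k)p+\theta_kx_1,\qquad \eta_k=(1-\theta_k)(p+h_k)+\theta_ky_1 .$$

Then $h_k\to0$, $\xi_k\to p$ and $\xi_k-\eta_k=z_k$. So the last term of (3) vanishes, and

$$f(\xi_k)+g(\eta_k)\ge f(x_k)+g(y_k)+w_k(\xi_k-x_k).$$

By convexity and the continuity just noted, the upper limit of the left side is at most $(f+g)(p)$. By lower semi-continuity, the lower limit of the right side is at least $(f+g)(a)$. Hence $(f+g)(a)\le(f+g)(p)$, and convexity gives the conclusion. □

Call a set $W\subset X'$ **narrow** if $W\subset\mathbb R\phi+\rho B_{X'}$ for some $\phi\in X'$ and $\rho>0$, and **wide** otherwise. By the Hahn-Banach theorem, $\operatorname{dist}(v,\mathbb R\phi)$ is the norm of the restriction of $v$ to $\ker\phi$.

**Lemma 3.2.** *Let $W\subset X'$ be convex and wide.*

*(a) For each $\beta>0$ there are $d\in B_X$ and $v,v'\in W$ with $v(d)>\beta$ and $v'(-d)>\beta$.*

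*(b) For each $d\in X$, at least one of the two sets $W^\pm=\{v\in W\mid v(\pm d)\le0\}$ is wide.*

**Proof.** (a) Suppose not. Then the closed convex set $K=\{d\in B_X\mid v(d)\le\beta,\ \forall v\in W\}$ satisfies $K\cup(-K)=B_X$. So $K$ has nonempty interior. Since $W$ is unbounded, $0\notin\operatorname{int}K$. Thus some $\phi\ne0$ satisfies $\phi\le0$ on $K$.

A point $d\in B_X$ with $\phi(d)<0$ is not in $-K$, so it is in $K$. Since $K$ is closed, $B_X\cap\ker\phi\subset K$. Hence $W$ is narrow, a contradiction.

(b) Suppose that $W^+\subset\mathbb R\phi+\rho B_{X'}$ and $W^-\subset\mathbb R\psi+\rho B_{X'}$. Since $W$ is wide, $\phi$ and $\psi$ are linearly independent and both sets $W^\pm$ are unbounded. Choose points of $W^+$ and $W^-$ within distance $\rho$ of $s_k\phi$ and $t_k\psi$ respectively, where $|s_k|,|t_k|\to\infty$. Their midpoints lie in $W=W^+\cup W^-$. But the distances from these midpoints to both $\mathbb R\phi$ and $\mathbb R\psi$ tend to infinity, a contradiction. □

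**Lemma 3.3.** *Let $g\in\Gamma(X)$ and $a,b\in\operatorname{dom}g$. Suppose that $\operatorname{dom}g$ is not flat at $(a+b)/2$. Then there is a closed convex set $D$ containing $a$ and $b$ such that $(\delta_D,g)$ has a stationary sequence at $a$ satisfying $(S_g)$ and $\|w_k\|\to0$.*

**Proof.** Put $e=b-a$, $t_j=1/(j+1)$, $p_j=a+t_je$ and $W_j=\partial_{t_j}g(p_j)$ for $j\ge1$. If $W_j$ were narrow, then (2) would be finite on some $\ker\phi$. Then $\operatorname{dom}g$ would be flat at $p_j$, and hence at $(a+b)/2$. So each $W_j$ is wide.

Testing $v\in W_j$ at $a$ and at $b$ gives

$$\frac{g(p_j)-g(a)-t_j}{t_j}\le v(e)\le\frac{g(b)-g(p_j)+t_j}{1-t_j}.$$

Thus $|v(e)|\le\beta_j$ on $W_j$ for some $\beta_j\ge1$. Since $g(p_j)\to g(a)$, we also have $v(e)\le M$ on every $W_j$, for a single constant $M\ge0$. It follows that

$$W_j\subset\partial_{\varepsilon_j}g(a),\qquad\varepsilon_j:=|g(a)-g(p_j)|+t_j(M+1)\to0 .$$

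We now choose $j_1<j_2<\cdots$, $\bar v_k\in W_{j_k}$ and $d_k\in X$ such that

$$\|d_k\|\le1/k,\qquad\bar v_k(d_k)=\beta_{j_k},\qquad\bar v_l(d_k)\le1\quad(l\ne k). \tag{5}$$

At step $k$, let $Q_k=\{v\mid v(d_l)\le0,\ \forall l<k\}$. The induction hypothesis is that $W_j\cap Q_k$ is wide for infinitely many $j$; it holds for $k=1$. Let $j_k$ be such an index, larger than those already chosen.

By Lemma 3.2(a) and scaling, there are $v,v'\in W_{j_k}\cap Q_k$ and $d\in X$ with

$$\|d\|\le\Big(k+\sum_{l<k}\|\bar v_l\|\Big)^{-1},\qquad v(d)>\beta_{j_k},\qquad v'(-d)>\beta_{j_k}.$$

By Lemma 3.2(b), after replacing $(v,d)$ by $(v',-d)$ if necessary, the set $\{w\in W_j\cap Q_k\mid w(d)\le0\}$ is wide for infinitely many $j$. Put $\bar v_k=v$ and $d_k=\beta_{j_k}d/v(d)$. This preserves the induction hypothesis. The last inequality in (5) follows from the bound on $\|d\|$ when $l<k$, and from $\bar v_l\in Q_l$ when $l>k$.

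Define
$$D=\{x\in X\mid\bar v_l(a-x)\le\beta_{j_l},\ \forall l\}.$$
Then $a,b\in D$. By (5), the point $x_k=a-d_k$ lies in $D$ and the $k$th inequality is active there. Hence $u_k=-\bar v_k\in N_D(x_k)$. Applying Proposition 2.1 to $\bar v_k\in\partial_{\varepsilon_{j_k}}g(a)$ yields $y_k$ and $v_k$ with the required properties. □

**Theorem 3.4.** *Let $g\in\Gamma(X)$ and $a\in\operatorname{dom}g$. Then the following statements are equivalent.*

*(i) If $f\in\Gamma(X)$, $a\in\operatorname{dom}f$ and $(f,g)$ has a stationary sequence at $a$, then $a$ minimizes $f+g$.*

*(ii) The same holds for stationary sequences that satisfy $(S_g)$.*

*(iii) The set $\operatorname{dom}g$ is flat at $(a+b)/2$ for every $b\in\operatorname{dom}g\setminus\{a\}$.*

**Proof.** Lemma 3.1 shows that (iii) implies (i), and (i) clearly implies (ii).

Suppose that (iii) fails at $b$. Choose $\ell\in X'$ with $(g+\ell)(b)<(g+\ell)(a)$, and apply Lemma 3.3 to $g+\ell$. Replace $(u_k,v_k)$ by $(u_k+\ell,v_k-\ell)$. This gives a stationary sequence for $(f,g)$ satisfying $(S_g)$, where $f=\ell+\delta_D$. Since $b\in D$, the point $a$ does not minimize $f+g$. So (ii) fails. □

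Note that the counterexamples are linear on their domains. So adding the requirement $f(x_k)\to f(a)$ would not change the theorem.

**Corollary 3.5.** *Let $X$ be reflexive and let $C\subset X$ be closed and convex. Then (1) characterizes the minimizers over $C$ of every $f\in\Gamma(X)$, among the points of $C\cap\operatorname{dom}f$, if and only if $C$ is flat at each of its non-extreme points. For $X=\mathbb R^m$, this means that no face of $C$, including $C$ itself, has dimension $j$ with $1\le j\le m-2$.*

**Proof.** Condition (1) is necessary at a minimizer by [7, Corollary 3.5]. For sufficiency, apply Theorem 3.4 to $g=\delta_C$ at every $a\in C$. □

Thus the side conditions are superfluous for all closed convex sets in the plane. They are also superfluous for strictly convex bodies, closed half-spaces and closed hyperplanes in any Banach space. They are needed for every polytope in $\mathbb R^m$, $m\ge3$, with more than one point, and for the cone $S$ when $n\ge2$.

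The same lemmas settle the question for a fixed objective.

**Corollary 3.6.** *Let $f\in\Gamma(X)$ and $a\in\operatorname{dom}f$. Then (1) implies that $a$ minimizes $f$ over $C$, for every closed convex $C\ni a$, if and only if $\operatorname{dom}f$ is flat at $(a+b)/2$ whenever $f(b)<f(a)$.*

**Proof.** Apply Lemmas 3.1 and 3.3 with $f$ in the role of $g$. For the "only if" part take $C=D$. □

By Theorem 3.4, deleting $(S_f)$ is possible for exactly the same sets as deleting both side conditions. Deleting only $(S_C)$ leads to a different class.

**Theorem 3.7.** *Let $C\subset X$ be closed and convex and let $a\in C$. Then the following statements are equivalent.*

*(i) If $f\in\Gamma(X)$, $a\in\operatorname{dom}f$ and $(f,C)$ has a stationary sequence at $a$ satisfying $(S_f)$, then $a$ minimizes $f$ over $C$.*

*(ii) For each $b\in C$ there is $t>0$ such that $y+t(b-a)\in C$ for all $y\in C$ sufficiently near $a$.*

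**Proof.** Assume (ii) and let $b\in C$. Then $v_k(b-a)\le0$ for large $k$. So

$$f(b)\ge f(x_k)-u_k(x_k-a)+w_k(b-a),$$

and the right side tends to $f(a)$.

Conversely, suppose that (ii) fails for $b$, and put $e=b-a$. There are $c_k\in C$ with $c_k\to a$ and $q_k=c_k+e/k\notin C$. By Ekeland's principle, there is $y_k\in C$ with $\|q_k-y_k\|\le\|e\|/k$ that minimizes the continuous convex function $\|q_k-\cdot\|+\frac12\|\cdot-y_k\|$ over $C$. In particular, $y_k\to a$.

The classical Pshenichnyi-Rockafellar Lemma gives $v_k\in N_C(y_k)$ with $v_k(q_k-y_k)\ge\frac12\|q_k-y_k\|>0$. Since $v_k(c_k-y_k)\le0$, we get $v_k(e)>0$. Rescale so that $v_k(e)=1$, and let $f(x)=\sup_kv_k(a-x)$. Then $f(a)=0$, $f(b)=-1$ and $-v_k\in\partial f(a)$. So $(a,y_k,-v_k,v_k)$ violates (i). □

A set is called *locally nonconical* if (ii) holds with $t=1/2$ at each of its points [1]. This is equivalent to (ii) holding at each point. Indeed, by compactness one step length along $b-a$ works near the whole segment $[a,(a+b)/2]$, and the step can be repeated. In particular, $(S_C)$ can be deleted for polyhedra.

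We turn to growth conditions. Taking $\xi=\eta$ in (3) shows that $\|v_k\|\|z_k\|\to0$ can always replace the side conditions in the sufficiency statement. The next theorem says when boundedness is enough.

**Theorem 3.8.** *Let $C\subset X$ be closed and convex and let $a\in C$. Then the following statements are equivalent.*

*(i) If $f\in\Gamma(X)$, $a\in\operatorname{dom}f$ and $(f,C)$ has a stationary sequence at $a$ with $\sup_k\|v_k\|\|z_k\|<\infty$, then $a$ minimizes $f$ over $C$.*

*(ii) The set $C$ has compact normals at $(a+b)/2$ for every $b\in C\setminus\{a\}$.*

**Proof.** Assume (ii). Let $b\in C\cap\operatorname{dom}f$, $b\ne a$, and put $p=(a+b)/2$. By (3),

$$f(b)\ge f(x_k)+w_k(b-x_k)+v_k(z_k).$$

So it suffices to show that $\limsup v_k(z_k)\ge0$. This is clear if $\{v_k\}$ has a bounded subsequence.

Suppose then that $\|v_k\|\to\infty$, and put $\nu_k=v_k/\|v_k\|$. For $\xi\in\operatorname{dom}f$, the subgradient inequality for $f$ reads

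$$v_k(x_k-\xi)\le f(\xi)-f(x_k)-w_k(\xi-x_k).$$

The right side is bounded above. Hence

$$\limsup\nu_k(a-\xi)\le0,\qquad\forall\xi\in\operatorname{dom}f. \tag{6}$$

For $y\in C$ we have $\nu_k(y-p)\le\|y_k-a\|+\nu_k(a-p)$. By (6) with $\xi=p$, it follows that $\nu_k\in N_C^{\varepsilon_k}(p)$ for some $\varepsilon_k\to0$. By (ii), we may pass to a subsequence with $\nu_k\to\nu$.

Now $\nu\ge\nu(a)$ on $\operatorname{dom}f$ by (6), and $\nu\le\nu(a)$ on $C$ because $\nu_k\in N_C(y_k)$. Therefore $\nu(z_k)\ge0$ for every $k$, and

$$v_k(z_k)\ge\|v_k\|(\nu_k-\nu)(z_k)\ge-\|v_k\|\,\|z_k\|\,\|\nu_k-\nu\|\to0 .$$

Conversely, suppose that (ii) fails for $b$. Put $e=b-a$ and $p=(a+b)/2$. Take unit vectors $\nu_k\in N_C^{\varepsilon_k}(p)$, with $0<\varepsilon_k\to0$, that have no convergent subsequence. Then $|\nu_k(e)|\le2\varepsilon_k$ and $\nu_k\in N_C^{2\varepsilon_k}(a)$.

The sequence is not totally bounded. So we may assume that, for some $c>0$, $\|\nu_i\pm\nu_j\|>2c$ whenever $i\ne j$. This implies $\operatorname{dist}(\nu_i,\mathbb R\nu_j)>c$. Combining a vector of $\ker\nu_j$ with a vector of $\ker\nu_i$, we find $d$ with $\|d\|\le2/c$ and $\nu_i(d)=\nu_j(-d)=1$.

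If $\nu_l(d)\le0$ for infinitely many $l$, keep $(\nu_i,d)$. Otherwise $\nu_l(-d)\le0$ for infinitely many $l$, and we keep $(\nu_j,-d)$. Repeat within the infinite set of indices so obtained. After relabelling, we have

$$\|d_k\|\le2/c,\qquad\nu_k(d_k)=1,\qquad\nu_l(d_k)\le0\quad(l>k).$$

Put $R_k=\varepsilon_k^{-1/4}$. Passing to a further subsequence, assume that $R_k\varepsilon_k\le1/4$ and that $R_k\ge2R_l/c$ for $l<k$. Choose $\ell\in X'$ with $\ell(e)=-1$, and define

$$f(x)=\max\Big\{\ell(x-a),\ \sup_l\,[R_l\nu_l(a-x)-1]\Big\},\qquad x_k=a-2d_k/R_k .$$

Then $f(a)=0$ and $f(b)\le-1/2$. At $x_k$, the $k$th bracket equals $1$ and all the other brackets are at most $1$. Also $\ell(x_k-a)\to0$. Hence $u_k=-R_k\nu_k\in\partial f(x_k)$ for large $k$.

Proposition 2.1 gives $y_k\in C$ and $\nu_k'\in N_C(y_k)$ with $\|y_k-a\|\le\sqrt{2\varepsilon_k}$ and $\|\nu_k'-\nu_k\|\le\sqrt{2\varepsilon_k}$. Put $v_k=R_k\nu_k'$. Since $R_k\sqrt{\varepsilon_k}\to0$, we get $\|w_k\|\to0$ and $\limsup\|v_k\|\|z_k\|\le4/c$. So (i) fails. □

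**Corollary 3.9.** *Let $X$ be finite dimensional, $f\in\Gamma(X)$, $C\subset X$ closed and convex, and $a\in C\cap\operatorname{dom}f$. Then $a$ minimizes $f$ over $C$ if and only if (1) holds with $\sup_k\|v_k\|\|x_k-y_k\|<\infty$. In every infinite dimensional Banach space, the "if" part fails for some $f$ when $C$ is a line.*

**Proof.** In finite dimensions every closed convex set has compact normals. In infinite dimensions the normal cone of a line is an infinite dimensional subspace. So both assertions about the "if" part follow from Theorem 3.8.

The "only if" part is the usual penalty argument. Use a Euclidean norm, and let $x_k$ minimize

$$f(x)+\tfrac k2\operatorname{dist}(x,C)^2+\tfrac12\|x-a\|^2 .$$

The minimum is at most $f(a)$, and $f$ has an affine minorant. So $\{x_k\}$ and $\{k\operatorname{dist}(x_k,C)^2\}$ are bounded. Each cluster point $\bar x$ lies in $C$ and satisfies $f(\bar x)+\frac12\|\bar x-a\|^2\le f(a)$. Hence $x_k\to a$. Let $y_k$ be the projection of $x_k$ onto $C$, and take $v_k=k(x_k-y_k)$ and $u_k=-v_k-(x_k-a)$. □

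The following example shows that, already in $\mathbb R^3$, no rate of growth of the product can be allowed.

**Example 3.10.** Let $\omega:\mathbb R_+\to\mathbb R_+$ be any function tending to infinity at infinity. Let $C=\mathbb R_+^2\times\mathbb R$ and $a=0$. For $k\ge1$ put

$$\nu_k=-(1,2^{-k},0),\qquad d_k=(1,-2^{k+1},0).$$

Then $\nu_k(d_k)=1$, $\nu_l(d_k)\le0$ for $l>k$, and $\nu_l(d_k)\le2^k$ for $l<k$. Put $R_0=1$, and choose $R_k\ge2^kR_{k-1}$ so large that $\omega(R_k\|\nu_k\|)\ge2^{k+4}$. Define

$$f(\xi)=\max\Big\{-\xi_3,\ \sup_{l\ge1}\,[-R_l\nu_l(\xi)-1]\Big\},\qquad x_k=-2d_k/R_k,\qquad y_k=0,\qquad v_k=-u_k=R_k\nu_k .$$

At $x_k$ the $k$th bracket attains the maximum, so $u_k\in\partial f(x_k)$. Thus (1) holds, and

$$\|v_k\|\|x_k-y_k\|\le2^{k+4}\le\omega(\|v_k\|).$$

However, $f(0,0,1)=-1<0=f(a)$.

## 4. Convex Semidefinite Programming

Consider, as in [7], the problem

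$$(SDP)\qquad\text{Minimize } f(x)\quad\text{subject to}\quad F(x):=F_0+\sum_{i=1}^mx_iF_i\succeq0,$$

where $f\in\Gamma(\mathbb R^m)$ and $F_i\in S_n$. Write $A$ for the feasible set, $\hat F=F-F_0$, and $\hat F^*(Z)=(Tr[F_1Z],\dots,Tr[F_mZ])$.

An **AKKT sequence** at $a\in A\cap\operatorname{dom}f$ (compare [2, 3]) consists of $x_k\to a$, $u_k\in\partial f(x_k)$ and $Y_k,Z_k\in S$ such that

$$Tr[Y_kZ_k]=0,\qquad E_k:=Y_k-F(x_k)\to0,\qquad u_k-\hat F^*(Z_k)\to0 .$$

To apply Section 3, work in $\mathbb R^m\times S_n$. Let $\tilde C=\mathbb R^m\times S$, and let $\tilde f(x,Y)=f(x)$ if $Y=F(x)$ and $+\infty$ otherwise. An AKKT sequence gives the stationary sequence

$$\big((x_k,F(x_k)),\ (x_k,Y_k),\ (u_k-\hat F^*(Z_k),Z_k),\ (0,-Z_k)\big) \tag{7}$$

for $(\tilde f,\tilde C)$ at $(a,F(a))$. We first determine when no further condition is needed.

**Theorem 4.1.** *Let $F_1,\dots,F_m$ be linearly independent. Then the following statements are equivalent.*

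*(i) For every $f\in\Gamma(\mathbb R^m)$, every point of $A\cap\operatorname{dom}f$ with an AKKT sequence is a minimizer of (SDP).*

*(ii) The matrix $F(a)+F(b)$ is positive definite for all distinct $a,b\in A$.*

**Proof.** Under (ii), the midpoint of $(a,F(a))$ and $(b,F(b))$ is an interior point of $\tilde C$. So (i) follows from (7) and Lemma 3.1.

Conversely, let $a,b\in A$ be distinct, let $p=(a+b)/2$, and suppose that $F(p)$ is singular. Take a unit vector $q\in\ker F(p)$. Since $G=\hat F(b-a)\ne0$, there are unit vectors $q_k\to q$ for which the numbers $q_k^TGq_k$ are nonzero and of one sign. Exchanging $a$ and $b$ if necessary, assume that they are negative. Put

$$Z_k=\frac{q_kq_k^T}{|q_k^TGq_k|},\qquad Y_k=(I-q_kq_k^T)F(p)(I-q_kq_k^T),\qquad u_k=\hat F^*(Z_k).$$

Then $Y_kZ_k=0$, $Y_k\to F(p)$ and $u_k(b-a)=-1$. For $f(x)=\sup_ku_k(x-p)$ we have $u_k\in\partial f(p)$. So these data form an AKKT sequence at $p$ with $x_k=p$. But $f(b)=-1/2<0=f(p)$. □

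**Theorem 4.2.** *For the problem (SDP), let $f\in\Gamma(\mathbb R^m)$ and $a\in A\cap\operatorname{dom}f$. Then $a$ is a minimizer if and only if there is an AKKT sequence at $a$ with $\sup_k\|Z_k\|\|E_k\|<\infty$. Even for $n=2$ and $m=3$, there is no function $\omega$ tending to infinity for which $\|Z_k\|\|E_k\|\le\omega(\|Z_k\|)$ is always sufficient.*

**Proof.** Sufficiency follows from (7) and Corollary 3.9.

For necessity, repeat the penalty argument of that corollary with $\operatorname{dist}(F(x),S)$ in place of $\operatorname{dist}(x,C)$. Let $Y_k$ be the projection of $F(x_k)$ onto $S$, and take $Z_k=kE_k$ and $u_k=\hat F^*(Z_k)-(x_k-a)$. Then $\|Z_k\|\|E_k\|=k\operatorname{dist}(F(x_k),S)^2$ is bounded.

For the last assertion, use Example 3.10 with $F(\xi)=\operatorname{diag}(\xi_1,\xi_2)$, $Y_k=0$ and $Z_k=R_k\operatorname{diag}(1,2^{-k})$. □

The function in Example 3.10 takes the value $+\infty$. For objectives that are continuous at $a$, the multipliers may grow polynomially faster.

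**Theorem 4.3.** *For the problem (SDP), let $f\in\Gamma(\mathbb R^m)$ be finite and continuous at $a\in A$. Let $\gamma\in(0,1]$ be any exponent for which (4) holds with*
$$L=\{Z\in S_n\mid\hat F^*(Z)=0,\ Tr[ZF_0]=0\};$$
*the choice $\gamma=2^{1-n}$ is always admissible. Then $a$ is a minimizer if and only if there is an AKKT sequence at $a$ with*
$$\|Z_k\|^{1-\gamma}\|E_k\|\to0 .$$

**Proof.** Necessity follows from Theorem 4.2, because $\|Z_k\|^{1-\gamma}\|E_k\|=(\|Z_k\|\|E_k\|)^{1-\gamma}\|E_k\|^\gamma$.

Conversely, take such a sequence and put $\tau_k=Tr[Z_kF(a)]\ge0$. Since $f$ is Lipschitz near $a$, the sequences $\{u_k\}$ and $\{\hat F^*(Z_k)\}$ are bounded. The space $L$ is the kernel of the linear map $Z\mapsto(\hat F^*(Z),Tr[ZF(a)])$. Hence $\operatorname{dist}(Z_k,L)=O(1+\tau_k)$. By (4), there are $c'>0$ and $Z_k'\in L\cap S$ with

$$\|Z_k-Z_k'\|\le c'\|Z_k\|^{1-\gamma}(1+\tau_k)^\gamma .$$

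Since $Tr[Z_k'F(x_k)]=0$, we have $Tr[Z_k'E_k]=Tr[Z_k'Y_k]\ge0$. Using $Tr[Z_kY_k]=0$, we obtain

$$\begin{aligned}\tau_k&=\hat F^*(Z_k)(a-x_k)-Tr[Z_kE_k]\\&\le\hat F^*(Z_k)(a-x_k)+\|Z_k-Z_k'\|\,\|E_k\|\\&\le o(1)+o(1)(1+\tau_k).\end{aligned}$$

Therefore $\tau_k\to0$. For each $x\in A$,

$$f(x)\ge f(x_k)+u_k(x-x_k)=f(a)+Tr[Z_kF(x)]-\tau_k+o(1)\ge f(a)+o(1).$$

So $a$ is a minimizer. □

Note that, when $\gamma=1$ is admissible, Theorem 4.3 imposes no growth condition at all. The final example shows that, for every $n\ge2$ and even for linear $f$, the value $\gamma=2^{1-n}$ cannot be increased in general. It also shows that convergence to zero cannot be weakened to boundedness.

**Example 4.4.** Let $n\ge2$, $m=n-1$ and $N=2^{n-1}$, and let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$. Take

$$F_0=0,\qquad F_1=e_1e_1^T,\qquad F_i=e_ie_i^T-\tfrac12\big(e_{i-1}e_n^T+e_ne_{i-1}^T\big)\quad(2\le i\le n-1).$$

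The last diagonal entry of $F(x)$ is zero, so $A=\{(x_1,0,\dots,0)\mid x_1\ge0\}$. For $f(x)=x_1$, the point $a=(1,0,\dots,0)$ is not a minimizer.

For $0<\theta<1$, define $q\in\mathbb R^n$ by $q_i=\theta^{2^{n-1-i}}$ for $i<n$ and $q_n=1$. Define $x\in\mathbb R^{n-1}$ by $x_1=1$ and $x_i=2q_{i-1}x_{i-1}$. Put

$$Z=\theta^{-N}qq^T,\qquad Y=\sum_{i=1}^{n-1}x_i(e_i-q_ie_n)(e_i-q_ie_n)^T .$$

Then $Y,Z\in S$ and $YZ=0$. Since $q_1^2=\theta^N$ and $q_i^2=q_{i-1}$ for $2\le i\le n-1$, we have $\hat F^*(Z)=(1,0,\dots,0)=\nabla f(x)$.

By induction, $x_iq_i^2=2^{i-1}\theta^N$. The only nonzero entries of $E=Y-F(x)$ are therefore

$$E_{n-1,n}=E_{n,n-1}=-2^{n-2}\theta^{N-1},\qquad E_{n,n}=(N-1)\theta^N .$$

Taking $\theta=1/k$ gives an AKKT sequence at $a$ in which $\|Z_k\|$ has exact order $k^N$ and $\|E_k\|$ has exact order $k^{1-N}$. Hence $\|Z_k\|^{1-2^{1-n}}\|E_k\|$ is bounded, and $\|Z_k\|^{1-\gamma}\|E_k\|\to0$ for every $\gamma>2^{1-n}$, although $a$ is not optimal.
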